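\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\At}{\mathit{At}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Jn}{\mathrm{Join}}
\newcommand{\Cop}{\mathrm{Copy}}
\newcommand{\Prd}{\mathrm{Prod}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rel}{\mathit{release}}
\newcommand{\adv}{\mathit{advance}}
\newcommand{\crit}{\mathit{crit}}

\title{Optimal Conservative Composition of Modular Logic Programs}
\author{Claude}
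\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conservative module theorem of Moura and Dam\'asio combines two answer set
program modules with $k$ common outputs into one module whose stable models
project onto the natural join of theirs. It uses $2k$ new atoms, and excludes
positive cycles between the modules or through a common output. We remove both
restrictions on cycles and determine the number of new atoms required. For any
modules that respect each other's hidden atoms, with output signatures $O_i$,
linear size and $\delta=\sum_i|O_i|-|\bigcup_iO_i|$ new atoms suffice if double
negation is allowed in rule bodies. For two modules, $\delta=k$. Our main results
are matching worst-case lower bounds for all nondisjunctive compositions without
aggregates. With $\delta-1$ new atoms the size must be at least quadratic. For a
fixed number of modules and fixed $\varepsilon>0$, no polynomial size bound is
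compatible with $(1-\varepsilon)\delta$ new atoms for all large $\delta$. Both
bounds hold already for definite modules and need no complexity assumption. In
contrast, with disjunction and double negation, two modules can be composed in
quadratic size without any new atom.
\end{abstract}

\section{Introduction}

A modular language for answer set programming (ASP) needs an operation on
programs and an operation on stable models that agree with each other. In the
module theorem of Oikarinen and Janhunen~\cite{OJ08} these are the union of rules
and the natural join. They agree when no atom is an output of two modules and no
positive cycle runs through different modules.

Moura and Dam\'asio~\cite{MD14} identify two ways of going further. One can keep
the union and look for a suitable treatment of models, or keep the natural join
and look for a suitable operation on programs. Their \emph{conservative
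composition} $\otimes$ takes the second way, as does this paper. It is the
appropriate reading when every source of knowledge must be able to justify the
shared conclusions with its own rules. The operator $\otimes$ admits common
outputs, at the price of two new atoms for each of them, but it does not admit
recursion through these atoms.

\begin{example}\label{ex:intro}
Two analysts assess whether servers 1 and 2 are compromised, written $a_1$ and
$a_2$. Both know that an intruder on either server reaches the other. The first
analyst regards an alarm $x$ as evidence for $a_1$, and the second regards an
alarm $y$ as evidence for $a_2$. A joint report requires that they arrive
independently at the same assessment. Hence there should be a report when both
alarms ring or neither does, and none otherwise. Neither the union of their rules
nor the rules produced by $\otimes$ have this behaviour. \hfill$\blacksquare$
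\end{example}

We ask how modules can be conservatively composed whatever their dependencies,
and how many new atoms this takes. The answer is governed by the \emph{overlap}
$\delta=\sum_i|O_i|-|\bigcup_iO_i|$ of the output signatures, and by whether the
composed module may use disjunction. Throughout, programs are ground, have no
aggregates, and may use double negation, and modules respect each other's hidden
atoms.

\medskip
\noindent{\bf (1) Without disjunction.} Nondisjunctive modules can be composed in
linear size with $\delta$ new atoms. For every choice of output signatures,
$\delta$ is the least number that guarantees subquadratic size. Moreover, for a
fixed number of modules, every composition of polynomial size needs
$(1-o(1))\delta$ new atoms in the worst case, as $\delta\to\infty$.

\smallskip
\noindent{\bf (2) With disjunction.} Two modules can be composed in quadratic size
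with no new atom. Any number of modules can be composed in polynomial size with a
number of new atoms logarithmic in their total size.

\medskip
The constructions are short and adapt familiar devices. The main contribution is
the pair of lower bounds in (1). They concern all nondisjunctive modules with the
right stable models, so the composition may inspect its arguments jointly and
take unlimited time. The hard instances have the prescribed outputs and a growing
number of input atoms.

Section~\ref{sec:background} reviews modules and the conservative module theorem.
Section~\ref{sec:upper} generalizes that theorem, and Section~\ref{sec:lower}
presents the lower bounds. Section~\ref{sec:conclusions} discusses related work
and open questions. The proofs are collected in the appendix.

\section{Modularity in Answer Set Programming}\label{sec:background}

\subsection{Answer set programs}

A \emph{rule} $r$ has the form
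\[
a_1\vee\dots\vee a_p\leftarrow b_1,\dots,b_q,\ \naf c_1,\dots,\naf c_u,\
\naf\naf d_1,\dots,\naf\naf d_v ,
\]
where the letters stand for ground atoms. We write $\Head(r)=\{a_1,\dots,a_p\}$,
$\Body^+(r)=\{b_1,\dots,b_q\}$, and $\Body(r)$ for the whole body. The rule is
\emph{nondisjunctive} if $p\le1$, a \emph{constraint} (with head $\bot$) if $p=0$,
and \emph{definite} if $p=1$ and $u=v=0$. A choice rule $\{a\}\leftarrow B$
abbreviates $a\leftarrow B,\naf\naf a$. Nondisjunctive rules therefore include the
normal rules, choice rules and constraints used in~\cite{MD14}. An interpretation
is a set of atoms, and $\models$ denotes classical satisfaction.

\subsection{Modules and their stable models}

\begin{definition}[Program Module \cite{OJ08}]
A module $\cP=\langle R,I,O,H\rangle$ consists of pairwise disjoint finite sets of
input, output and hidden atoms, together with a finite set $R$ of rules over
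$\At(\cP)=I\cup O\cup H$ that have no input atom in the head.
\end{definition}

A module is nondisjunctive (definite) if all its rules are. Its \emph{size} is
$|\At(\cP)|+|R|$ plus the number of occurrences of atoms in $R$.

\begin{definition}[Stable Models]
The reduct $\cP[M]$ of $\cP$ by an interpretation $M$ consists of the rules
$\Head(r)\leftarrow\Body^+(r)\setminus I$ for those $r\in R$ whose negated
literals, doubly negated literals and positive input atoms are all true in $M$.
A set $M\subseteq\At(\cP)$ is a stable model of $\cP$, written $M\in\AS(\cP)$, if
$M\setminus I$ is a minimal model of $\cP[M]$.
\end{definition}

This is the usual semantics of modules~\cite{OJ08,JOTW09}, with double negation
read as in~\cite{LTT99}. Observe that $M\setminus I\models\cP[M]$ iff
$M\models R$. Iterating the immediate consequence operator of $\cP[M]$ gives the
standard description of stability by well-founded support~\cite{Fages94}:

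\begin{itemize}
\item[(S)] If $\cP$ is nondisjunctive and $M\subseteq\At(\cP)$, then
$M\in\AS(\cP)$ iff $M\models R$ and $M\setminus I$ can be listed so that every
atom $g$ of the list has a \emph{supporting rule}: a rule with head $g$ whose body
is true in $M$ and whose positive non-input body atoms precede $g$.
\end{itemize}

\subsection{Composing modules}

A \emph{system} is a sequence $\bP=(\cP_1,\dots,\cP_m)$ of modules
$\cP_i=\langle R_i,I_i,O_i,H_i\rangle$ with $H_i\cap\At(\cP_j)=\emptyset$ for
$i\ne j$. Its size is the sum of their sizes. We put
\[
O=\bigcup_iO_i,\qquad H=\bigcup_iH_i,\qquad I=\Big(\bigcup_iI_i\Big)\setminus O,
\qquad D_i=O_i\cup H_i,\qquad D=O\cup H .
\]
The \emph{overlap} of $\bP$ is $\delta=\sum_i|O_i|-|O|$, and its \emph{join} is
\[
\Jn(\bP)=\{M\subseteq I\cup D\mid M\cap\At(\cP_i)\in\AS(\cP_i)\text{ for all }i\}.
\]
This is the natural join $\AS(\cP_1)\bowtie\dots\bowtie\AS(\cP_m)$.

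\begin{definition}[Realization]
A module $\cQ=\langle R,I,O,H\cup Z\rangle$, with $Z$ disjoint from $I\cup D$, is
a realization of $\bP$ with \emph{new atoms} $Z$ if
$\{N\setminus Z\mid N\in\AS(\cQ)\}=\Jn(\bP)$. It is \emph{faithful} if, in
addition, $N\mapsto N\setminus Z$ is injective on $\AS(\cQ)$.
\end{definition}

A \emph{positive cycle} is a closed walk in the graph that links the head atoms of
each rule to its positive body atoms. For modules made of normal rules, choice
rules and constraints, the module theorem~\cite{OJ08} states that
$\langle R_1\cup R_2,I,O,H\rangle$ realizes $(\cP_1,\cP_2)$ if
$O_1\cap O_2=\emptyset$ and no positive cycle uses rules of both modules.

The operator $\otimes$ treats a common output $o$ as follows. In rule heads, $o$
becomes $o'$ in $\cP_1$ and $o''$ in $\cP_2$, while rule bodies keep $o$. A third
module contributes $o\leftarrow o'$ and $o\leftarrow o''$, and a fourth one
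requires $o'$ and $o''$ to agree. The four are then combined under the conditions
of the module theorem. In our terminology, the result is the following.

\begin{theorem}[Conservative Module Theorem \cite{MD14}]\label{thm:md}
If $\cP_1\otimes\cP_2$ is defined, then it is a realization of $(\cP_1,\cP_2)$
with $2\delta$ new atoms.
\end{theorem}

\subsection{Shortcomings}

The module $\cP_1\otimes\cP_2$ is undefined if a positive cycle uses rules of both
modules. It is also undefined if a positive cycle passes through a common output,
even within a single module, because the renaming routes that cycle through the
third module. The restriction cannot just be ignored.

\begin{example}\label{ex:fail}
The analysts of Example~\ref{ex:intro} are represented by
\begin{align*}
\cP_1&=\langle\{a_1\leftarrow x.\ \ a_1\leftarrow a_2.\ \ a_2\leftarrow a_1.\},
\{x\},\{a_1,a_2\},\emptyset\rangle,\\
\cP_2&=\langle\{a_2\leftarrow y.\ \ a_1\leftarrow a_2.\ \ a_2\leftarrow a_1.\},
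\{y\},\{a_1,a_2\},\emptyset\rangle .
\end{align*}
The join consists of $\emptyset$ and $\{x,y,a_1,a_2\}$. From $x$ alone, the rules
of $\otimes$ would derive $a_1'$, $a_1$, $a_2'$, $a_2''$, $a_2$ and $a_1''$
without violating any constraint. They would thus accept $\{x,a_1,a_2\}$, as does
the plain union. \hfill$\blacksquare$
\end{example}

Theorem~\ref{thm:md} also leaves open how many of its new atoms are needed.

\section{Generalizing Conservative Composition by Allowing Cycles}\label{sec:upper}

Fix a system $\bP$. We define three ways of composing it and then state their
properties together.

\subsection{Composition by copying}

The \emph{owner} of $a\in O$ is the least $i$ with $a\in O_i$.

\begin{definition}[Copy Composition]
Let $Z$ contain a new atom $a^i$ for every $i$ and every $a\in O_i$ not owned by
$i$. The rules of $\Cop(\bP)=\langle R,I,O,H\cup Z\rangle$ are obtained from
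$R_1,\dots,R_m$ in three steps.
\begin{enumerate}
\item In $R_i$, replace every occurrence of an atom $a\in O_i$ not owned by $i$
with $a^i$.
\item In $R_i$, replace every positive body atom $a\in I_i\cap O$ with
$\naf\naf a$.
\item Take the union, and add $\bot\leftarrow a,\naf a^i$ and
$\bot\leftarrow a^i,\naf a$ for all $a^i\in Z$.
\end{enumerate}
\end{definition}

Renaming and agreement constraints come from $\otimes$. Here, however, bodies are
renamed too, and no rule derives an atom from its copy. Double negation plays its
standard role of testing an atom without depending on it positively.

\begin{example}
In Example~\ref{ex:fail}, the rules of $\cP_1$ are unchanged and those of $\cP_2$
become $a_2^2\leftarrow y$, $a_1^2\leftarrow a_2^2$ and $a_2^2\leftarrow a_1^2$.
From $x$ alone we derive $a_1$ but not $a_1^2$, so the unwanted model is rejected.
\hfill$\blacksquare$
\end{example}

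\subsection{Composition by disjunction}

Let $R_i^+=R_i\cup\{a\leftarrow\naf\naf a\mid a\in D\setminus D_i\}$. Let $R_{cl}$
contain, for every $r\in\bigcup_iR_i$, the constraint whose body is $\Body(r)$
together with $\naf a$ for all $a\in\Head(r)$. An interpretation satisfies
$R_{cl}$ iff it satisfies every $R_i$.

\begin{definition}[Product Composition]
The module $\Prd(\bP)=\langle R,I,O,H\rangle$ has the rules $R_{cl}$ and, for
every $(r_1,\dots,r_m)\in R_1^+\times\dots\times R_m^+$, the rule with head
$\bigcup_i\Head(r_i)$ and body $\bigcup_i\Body(r_i)$.
\end{definition}

The product grows exponentially with $m$. Saturation~\cite{EG95} avoids this: a
few new atoms can name a module in which minimality fails, together with an atom
witnessing the failure.

\begin{definition}[Selector Composition]
Let $d=\sum_i|D_i|$ and let $Z$ be a set of $\lceil\log_2(d+1)\rceil$ new atoms.
Label each proper subset of $Z$ with a pair $(i,a)$, where $a\in D_i$, so that all
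such pairs are used. The module $\Sel(\bP)=\langle R,I,O,H\cup Z\rangle$ has the
following rules:
\begin{enumerate}
\item $R_{cl}$, and $\bot\leftarrow\naf z$ for all $z\in Z$;
\item $a\leftarrow Z,\naf\naf a$ for all $a\in D$;
\item for each $C\subsetneq Z$ with label $(i,a)$ and each
$r\in R_i^+\cup\{\bot\leftarrow a,\ \ \bot\leftarrow\naf a\}$, the rule with head
$\Head(r)\cup(Z\setminus C)$ and body $\Body(r)\cup C$.
\end{enumerate}
\end{definition}

\begin{theorem}[General Conservative Module Theorem]\label{thm:upper}
Let $\bP$ be a system of $m$ modules, with size $s$ and overlap $\delta$.
\begin{enumerate}
\item $\Cop(\bP)$ is a faithful realization of $\bP$ with $\delta$ new atoms and
size $O(s)$. It is nondisjunctive if all modules of $\bP$ are.
\item $\AS(\Prd(\bP))=\AS(\cP_1)\bowtie\dots\bowtie\AS(\cP_m)$. For fixed $m$,
the size of $\Prd(\bP)$ is $O(s^m)$.
\item $\Sel(\bP)$ is a faithful realization of $\bP$ with at most
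$\lceil\log_2(s+1)\rceil$ new atoms and size $O(s^2\log s)$.
\end{enumerate}
\end{theorem}

\paragraph{Shortcomings Revisited}
Theorem~\ref{thm:upper} places no condition on outputs or dependencies. Only
step~2 of $\Cop$ can leave the syntax of~\cite{MD14}. That step does nothing if no
output is an input of another module. It can also be skipped whenever
$\cP_1\otimes\cP_2$ is defined. In that case, consider $\cP_1$ and the renamed
$\cP_2$, the latter extended with the constraints of step~3 and reading the common
outputs as inputs. Their outputs are disjoint and no positive cycle uses rules of
both, so the module theorem applies. Hence the $2\delta$ atoms of
Theorem~\ref{thm:md} are halved within its own syntax. In the remaining cases one
may write $\naf\bar a$ for the literals $\naf\naf a$ of step~2 and add
$\bar a\leftarrow\naf a$. This costs at most one more atom for each
$a\in O\cap\bigcup_iI_i$.

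\section{Complexity of Conservative Composition}\label{sec:lower}

\subsection{Lower bounds}

Fix output signatures $O_1,\dots,O_m$ with overlap $\delta\ge1$. Let $A$ be the
set of atoms that lie in at least two of them, and put $A_i=A\cap O_i$ and
$t=\sum_i|A_i|$. Then
\begin{equation}\label{eq:t}
t=|A|+\delta\le2\delta .
\end{equation}
A \emph{linear family} for these signatures is a sequence of systems $\bP^n$,
$n\ge1$, of definite modules with outputs $O_1,\dots,O_m$, no hidden atoms and no
inputs in $O$, such that $\bP^n$ has size at most $cn$. The constant $c$ may depend
on the family, and hence on the signatures.

\begin{theorem}[Exact Number of New Atoms]\label{thm:exact}
For all output signatures with overlap $\delta\ge1$ there is a linear family
$\bP^n$, with only input atoms in rule bodies, that has the following property.
For $0\le h<\delta$ and all sufficiently large $n$, every nondisjunctive
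realization of $\bP^n$ with at most $h$ new atoms has more than
\[
\tfrac12\,n^{\lceil(|A|+\delta)/(|A|+h)\rceil}\ \ge\ \tfrac12\,n^2
\]
rules.
\end{theorem}

For $m=2$, the operator $\otimes$ is defined on this family. Thus $\delta$ is the
optimum for subquadratic size also within the scope of Theorem~\ref{thm:md}.

For two modules the exponent above is just 2, even when $h=0$. This leaves open
the possibility that a larger polynomial makes most new atoms unnecessary, as it
does in the presence of disjunction. Recursion through common outputs rules this
out.

\begin{theorem}[Threshold for Polynomial Size]\label{thm:threshold}
For every integer $w\ge1$ and every $\varepsilon\in(0,1)$ there is $\delta_0$ such
that the following holds. For all output signatures $O_1,\dots,O_m$ with overlap
$\delta\ge\delta_0$ and $m\le\delta^{\varepsilon/10}$, there is a linear family
$\bP^n$ such that, for all sufficiently large $n$, every nondisjunctive
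realization of $\bP^n$ with at most $(1-\varepsilon)\delta$ new atoms has more
than $\frac12n^{w+1}$ rules.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $m\ge2$, and consider an operator that maps every system of $m$ definite
modules to a nondisjunctive realization. Let $h(k)$ be the supremum of the number
of new atoms it uses on systems whose modules all have the same $k$ outputs.
If its results have size $o(s^2)$ on systems of size $s$, then $h(k)\ge(m-1)k$ for
all $k$. If they have size polynomial in $s$, then $h(k)\ge(1-o(1))(m-1)k$ as
$k\to\infty$. The operator $\Cop$ has linear size and $h(k)=(m-1)k$.
\end{corollary}

Some bound on $m$ is necessary in Theorem~\ref{thm:threshold}. Suppose that all
modules have the same single output and no hidden atoms. Their products are then
nondisjunctive. Applying $\Prd$ to pairs of modules and $\Cop$ to the results gives
quadratic size with $\lceil m/2\rceil-1\le\delta/2$ new atoms.

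\subsection{Guarded systems}

Both theorems use modules whose rules are switched on by their inputs.

\begin{definition}[Guarded System]
For each $i$ let $\Gamma_i$ be a finite set of definite rules over $A_i$, and let
$\Gamma$ be the disjoint union of these sets. Take distinct fresh atoms $p_{r,j}$
and $q_{r,j}$ for $r\in\Gamma$ and $1\le j\le n$. The $i$th module of
$\bP^n_\Gamma$ has outputs $O_i$, no hidden atoms, and the rules
\[
\Head(r)\leftarrow\Body(r),\ p_{r,j},\ q_{r,j}\qquad(r\in\Gamma_i,\ 1\le j\le n).
\]
Its inputs are the fresh atoms occurring in these rules. A set
$G\subseteq\Gamma$ is \emph{complete} if the least model of $G\cap\Gamma_i$ is
$A_i$ for every $i$.
\end{definition}

The systems $\bP_\Gamma^n$ form a linear family. For $X\subseteq I$, let $G(X)$ be
the set of those $r\in\Gamma$ with $p_{r,j},q_{r,j}\in X$ for some $j$. Since the
modules are definite,
\begin{equation}\label{eq:complete}
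X\cup A\in\Jn(\bP^n_\Gamma)\quad\text{iff}\quad G(X)\text{ is complete.}
\end{equation}

The next lemma says that a small realization has to certify completeness by
deriving its atoms in some order, with each step testing the presence of only a
few members of $\Gamma$. We write $G-r$ for $G\setminus\{r\}$.

\begin{lemma}[Certificates]\label{lem:cert}
Fix $\Gamma$ and integers $h,w\ge0$, and let $n$ be sufficiently large. Suppose
that $\bP_\Gamma^n$ has a nondisjunctive realization with new atoms $Z$, where
$|Z|\le h$, and with at most $\frac12n^{w+1}$ rules. Then we can assign to every
complete $G$ a list $\tau(G)$ of distinct atoms of $A\cup Z$, and to every $g$ in
this list a set $T(G,g)\subseteq G$ with $|T(G,g)|\le w$, such that:
\begin{itemize}
\item[$(*)$] If $G$ is complete and $G-r$ is not, then there is $g$ in $\tau(G)$
such that $T(G',g)\not\subseteq G-r$ for all complete $G'$ with
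$\tau(G')=\tau(G)$.
\end{itemize}
\end{lemma}

Theorem~\ref{thm:exact} follows by counting the steps of one list.
Theorem~\ref{thm:threshold} follows by counting the lists. We construct about
$t^t$ complete sets, each prescribing an order of derivation in every module, and
show that few of them can share a list. Since $K$ atoms allow only about $K^K$
lists, $|A|+h$ must be close to $t$.

\subsection{Timetables}

The prescribed orders are described by the following objects.

\begin{definition}[Timetable]
Let $V$ be a set of $v=bL$ elements. A timetable is a map
$\ell:V\to\{1,\dots,L\}$ that sends exactly $b$ elements to each \emph{slot}
$j\in\{1,\dots,L\}$. We write $B_\ell(j)=\ell^{-1}(j)$. For an ordered pair
$(\ell,\ell')$ of timetables, slot $j$ is \emph{late} if $\ell(a)>j$ for some
$a\in B_{\ell'}(j)$. It is \emph{early} if it is not late and
$B_{\ell'}(j)\ne B_\ell(j)$.
\end{definition}

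\begin{lemma}[Timetables]\label{lem:time}
For every $\theta\in(0,1)$ and integer $\Delta\ge1$ there is $b_0$ such that the
following holds for each $b\ge b_0$ and all $v=bL$ that are sufficiently large in
terms of $\theta,\Delta,b$. Let $\Pi$ be a set of timetables in which every ordered
pair has at most $\Delta$ times as many late slots as early slots. Then
$|\Pi|\le v^{2\theta v}$.
\end{lemma}

\section{Conclusions and Future Work}\label{sec:conclusions}

With double negation available, conservative composition needs no restriction on
common outputs or positive cycles. If the result is to be nondisjunctive and free
of aggregates, its worst-case cost in new atoms is the overlap. This is exact for
subquadratic size, and asymptotically exact for polynomial size when the number
of modules is fixed.

The closest earlier result is Theorem~\ref{thm:md}. The extensions of the module
theorem to disjunctive programs~\cite{JOTW09} and to the general theory of stable
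models~\cite{BL12} retain disjoint outputs and a condition on positive cycles.
Moura and Dam\'asio later addressed cyclic dependencies~\cite{MD15}, where the aim
is to recover the stable models of the union of the modules. The modular programs
of Lierler and Truszczy\'nski~\cite{LT13} and of Harrison and Lierler~\cite{HL16}
take the join as the definition of the semantics, an approach continued
in~\cite{FLS26}. Theorem~2 of~\cite{HL16} turns such a program into an ordinary one
when it is coherent, which again requires disjoint sets of defined predicates and
no positive cycle across modules. For ground modules, our results give the cost of
that translation when these conditions fail.

Sakama and Inoue~\cite{SI08} study the construction of a program whose answer sets
are those common to two given programs, under the name of rigorous coordination.
Combining programs by pairing their rules, as $\Prd$ does, appears in their work
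and in the intersection operator for definite programs of Brogi et
al.~\cite{BMPT94}. Padding with choice rules is the usual way of making atoms
extensional~\cite{FLLP09}.

The size bounds of Lifschitz and Razborov~\cite{LR06} and of Shen and
Zhao~\cite{SZ14} compare logic programs with propositional formulas over the same
atoms. The bounds here concern composition, and allow almost as many new atoms as
suffice for linear size. Two techniques are borrowed from complexity theory.
Lemma~\ref{lem:cert} uses a random restriction~\cite{FSS84}. The extremal choice
in Lemma~\ref{lem:time} is a variant of the passage to blockwise dense
distributions in~\cite{GLMWZ16}.

Several questions remain. We do not know whether saving a constant fraction of the
new atoms can force exponential size for two modules, nor the true order of the
$o(1)$ term in Corollary~\ref{cor:main}. Our proofs use the fact that input atoms
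cannot occur in heads, so they do not cover systems without inputs. They also do
not cover realizations that use weight rules or other aggregates.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A constraint in a reduct that holds in a set holds in all its subsets. Satisfied
constraints can therefore be ignored when checking minimality.

\smallskip
\emph{Part 1.} The size, the number of new atoms and the preservation of
nondisjunctiveness are read off the definition. Put $a^i=a$ if $a\in H_i$ or $i$
owns $a$. The sets $D_i^*=\{a^i\mid a\in D_i\}$ partition $D\cup Z$. The
interpretations satisfying the constraints of step~3 are exactly the sets
\[
M^*=M\cup\{a^i\in Z\mid a\in M\},\qquad M\subseteq I\cup D .
\]
Consider the rules of $\Cop(\bP)[M^*]$ that stem from $R_i$. The reduct evaluates
every positive occurrence in $R_i$ of an atom of $I_i$, either because the atom
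lies in $I$ or because step~2 has doubly negated it. So these rules are precisely
$\cP_i[M]$ renamed by $a\mapsto a^i$, and they mention only atoms of $D_i^*$.

A set is a minimal model of a union of programs over disjoint sets of atoms iff
each of its parts is a minimal model of the corresponding program. Hence $M^*$ is
stable iff $M\cap D_i$ is a minimal model of $\cP_i[M]$ for every $i$, that is,
iff $M\in\Jn(\bP)$.

\smallskip
\emph{Part 2.} Let $\cP_i^+=\langle R_i^+,I,O,H\rangle$ and $M\subseteq I\cup D$.
A set $X\subseteq M\setminus I$ satisfies $\cP_i^+[M]$ iff it contains
$M\cap(D\setminus D_i)$ and $X\cap D_i\models\cP_i[M]$. Consequently,
\begin{equation}\label{eq:join}
M\in\Jn(\bP)\quad\text{iff}\quad M\models R_{cl}\text{ and no }
X\subsetneq M\setminus I\text{ satisfies any of the }\cP_i^+[M].
\end{equation}
If $M\not\models R_{cl}$, then $M$ is neither in the join nor stable for
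$\Prd(\bP)$. Otherwise $M$ satisfies every $R_i^+$, and so all rules of the
product. The rule built from $(r_1,\dots,r_m)$ contributes to the reduct iff every
$r_i$ does. A set $X\subseteq M\setminus I$ violates this contribution iff it
violates that of every $r_i$. Thus $X\models\Prd(\bP)[M]$ iff
$X\models\cP_i^+[M]$ for some $i$, and \eqref{eq:join} gives the equality. Each
$R_i^+$ has size $O(s)$, which gives the size bound.

\smallskip
\emph{Part 3.} We have $d\le s$. There are at most $2d$ proper subsets of $Z$, and
each contributes rules of total size $O(s\log s)$. This gives the bounds.

By the first group of rules, every stable model has the form $N=M\cup Z$ with
$M\subseteq I\cup D$ and $M\models R_{cl}$. Every such $N$ satisfies all the rules.
Let $X\subseteq M\setminus I$ and $C'\subseteq Z$. The set $X\cup C'$ satisfies
the reduct of every rule of the third group with $C\ne C'$, because either
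$C\not\subseteq C'$ or $C'$ meets $Z\setminus C$.

If $C'=Z$, then by the second group $X\cup C'$ satisfies $\Sel(\bP)[N]$ iff
$X=M\setminus I$. If $C'\subsetneq Z$ has label $(i,a)$, then $X\cup C'$ satisfies
it iff $X\models\cP_i^+[M]$ and $a\in M\setminus X$. Now every
$X\subsetneq M\setminus I$ satisfying $\cP_i^+[M]$ omits some $a\in M\cap D_i$, and
$(i,a)$ is a label. By \eqref{eq:join}, $N$ is stable iff $M\in\Jn(\bP)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $R$ be the set of rules of the realization. Put $K=|A|+h$ and
$\lambda=(w+1)\log_2n$.

\smallskip
\emph{Limiting negation.} For each pair $(r,j)$, independently and uniformly
declare one of $p_{r,j},q_{r,j}$ \emph{permanent}, and call the other one the
\emph{switch} $u_{r,j}$. A rule of $R$ is \emph{alive} if its body has no literal
$\naf x$ with $x$ permanent. A rule with more than $\lambda$ distinct literals
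$\naf x$, $x\in I$, is alive with probability at most $2^{-\lambda}=n^{-(w+1)}$.
As $|R|\le\frac12n^{w+1}$, we can fix a choice under which every alive rule has at
most $\lambda$ such literals. Let $X_0$ be the set of permanent atoms.

For every $X\subseteq I$ with $G(X)$ complete, use \eqref{eq:complete} to fix a
stable model $N(X)$ of the realization with $N(X)\setminus Z=X\cup A$. Fix also a
list of $N(X)\setminus I$ and one supporting rule for each atom in it, as in (S).

\smallskip
\emph{Selecting switches.} Choose $j_r\in\{1,\dots,n\}$ for all $r\in\Gamma$,
independently and uniformly, and call the switches $u_r=u_{r,j_r}$
\emph{selected}. For $G\subseteq\Gamma$ put $X_G=X_0\cup\{u_r\mid r\in G\}$, so
that $G(X_G)=G$. A rule \emph{requires} a switch if the switch occurs in its body
positively or doubly negated. We claim that the following hold together with
positive probability.
\begin{itemize}
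\item[(a)] Every rule of $R$ that requires only selected switches requires at most
$w$ switches.
\item[(b)] For all $G\subseteq\Gamma$, $r\in G$ and $Z'\subseteq Z$, if
$X_G\cup A\cup Z'\models R$, then $X_{G-r}\cup A\cup Z'\models R$.
\item[(c)] For all complete $G$ and all $r\in\Gamma$, none of the supporting rules
fixed for $X_G$ has the body literal $\naf u_r$.
\end{itemize}
Any given $w+1$ switches are all selected with probability at most $n^{-(w+1)}$.
So (a) fails with probability at most $\frac12$.

For (b), fix $G$, $r$ and $Z'$, and condition on all choices other than $j_r$. They
determine $X_{G-r}\cup A\cup Z'$. If this set violates some rule, fix one such
rule. Its body is true, so it is alive. Input atoms do not occur in heads, so
adding $u_r$ can satisfy the rule only if $\naf u_r$ is one of its body literals.
This has probability at most $\lambda/n$.

For (c), fix $G$ and $r$. If $r\in G$ there is nothing to prove, because the bodies
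of supporting rules are true in $N(X_G)$. If $r\notin G$, then the supporting rules
are determined independently of $j_r$. They are alive and at most $K$ in number, so
the probability of failure is at most $K\lambda/n$.

Altogether, the probability of failure is at most
$\frac12+|\Gamma|\,2^{|\Gamma|}(2^h+K)\lambda/n$, which is less than 1 for large
$n$. Fix a selection satisfying (a)--(c).

\smallskip
\emph{The certificates.} For complete $G$, let $\tau(G)$ be the list fixed for
$X_G$. Let $T(G,g)$ be the set of those $r$ such that the supporting rule of $g$
requires $u_r$. The body of this rule is true in $N(X_G)$, so it requires only
switches $u_r$ with $r\in G$. Hence $T(G,g)\subseteq G$, and $|T(G,g)|\le w$ by (a).

Suppose that $(*)$ fails for $G$ and $r$, and put $N=N(X_G)\setminus\{u_r\}$. By
(b), $N\models R$. For each $g$ in $\tau(G)$ there is a complete $G'$ with
$\tau(G')=\tau(G)$ and $T(G',g)\subseteq G-r$. Since the lists coincide, $N$ and
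$N(X_{G'})$ differ only on selected switches. Consider the supporting rule of $g$
fixed for $X_{G'}$. The switches it requires are in $N$, and by (c) it has no
literal $\naf u$ with $u$ selected. Its body is therefore true in $N$. Its positive
non-input body atoms precede $g$ in $\tau(G)$.

By (S), $N$ is stable, so $X_{G-r}\cup A$ belongs to the join. This contradicts
\eqref{eq:complete}, because $G-r$ is not complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Gamma_i$ consist of one fact for each atom of $A_i$, and take
$\bP^n=\bP_\Gamma^n$. Then $|\Gamma|=t$, and $\Gamma$ is the only complete set. Put
$K=|A|+h$ and $w=\lceil t/K\rceil-1$, so that $wK<t$. Suppose that $n$ is large
and some nondisjunctive realization has at most $h$ new atoms and at most
$\frac12n^{w+1}$ rules. By $(*)$ with $G=G'=\Gamma$, every $r\in\Gamma$ lies in
some $T(\Gamma,g)$. There are at most $K$ such sets, each with at most $w$
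elements. Hence $t\le wK$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Put $\eta=1/(5(\Delta+1))$. Choose $\xi\in(0,\frac12)$, and then $b_0$, such that
\[
4(2\xi)^\theta/\theta\le\eta\qquad\text{and}\qquad
(1-\xi)^{\theta^2b_0/4}\le\eta .
\]
We may assume $\Pi\ne\emptyset$. For nonempty $\Sigma\subseteq\Pi$, let
$\Lambda_a(\Sigma)=\{\ell(a)\mid\ell\in\Sigma\}$ and
$\vol(\Sigma)=\prod_{a\in V}|\Lambda_a(\Sigma)|$. Call slot $j$ \emph{open} in
$\Sigma$ if $B_\ell(j)$ is not the same for all $\ell\in\Sigma$, and let
$f(\Sigma)$ be the number of open slots. Fix a nonempty $\Sigma\subseteq\Pi$ that
maximizes
\[
\Phi(\Sigma)=|\Sigma|\cdot\vol(\Sigma)^{-\theta}\cdot v^{-\theta bf(\Sigma)},
\]
and abbreviate $\Lambda_a=\Lambda_a(\Sigma)$ and $f=f(\Sigma)$.

If $f=0$, then $\Sigma$ is a singleton and $\Phi(\Pi)\le\Phi(\Sigma)=1$. Since
$\vol(\Pi)\le v^v$ and $bf(\Pi)\le v$, this gives $|\Pi|\le v^{2\theta v}$. We
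assume $f>0$ and derive a contradiction.

Let $\ell$ be uniform in $\Sigma$. Neither $\vol$ nor the number of open slots
increases on passing to a subset. Comparing $\Sigma$ with the subset defined by an
event therefore gives
\begin{align}
\Pr[\ell(a)\in C_a\text{ for all }a\in B]&\le
\prod_{a\in B}\big(|C_a|/|\Lambda_a|\big)^\theta
&&\text{for }B\subseteq V,\ C_a\subseteq\Lambda_a,\label{eq:box}\\
\Pr[B_\ell(j)=B]&\le v^{-\theta b}
&&\text{for }B\subseteq V,\ j\text{ open}.\label{eq:slot}
\end{align}

Call $a\in V$ \emph{wide} if $|\Lambda_a|\ge1/\xi$, and \emph{narrow} otherwise.
All timetables in $\Sigma$ place the same $bf$ elements in open slots. The other
elements have $|\Lambda_a|=1$, so at most $bf$ elements are wide.

Let $\ell'$ be an independent copy of $\ell$. Call a wide element $a$ \emph{high}
if more than $(1-\xi)|\Lambda_a|$ members of $\Lambda_a$ are at most $\ell'(a)$.
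This happens for $\lceil\xi|\Lambda_a|\rceil\le2\xi|\Lambda_a|$ values of
$\ell'(a)$. By \eqref{eq:box}, it has probability at most $(2\xi)^\theta$.

Every open slot $j$ that is not late for $(\ell,\ell')$ is of at least one of the
following four kinds. We bound the expected number of each kind by $\eta f$.
\begin{enumerate}
\item \emph{More than $b/(\xi\eta)$ narrow elements $a$ have $j\in\Lambda_a$.}
There are at most $bf/\xi$ pairs $(a,j)$ with $a$ narrow, $j$ open and
$j\in\Lambda_a$. So at most $\eta f$ open slots are of this kind.

\item \emph{The slot is not of kind 1, and $B_{\ell'}(j)$ has at most $\theta b/2$
wide elements.} At most $2^{b/(\xi\eta)}(v+1)^{\theta b/2}$ sets can be such a
value of $B_{\ell'}(j)$. By \eqref{eq:slot}, the probability for a given $j$ is at
most $2^{b/(\xi\eta)}(v+1)^{\theta b/2}v^{-\theta b}$, which is at most $\eta$ for
large $v$.

\item \emph{The set $B_{\ell'}(j)$ has at least $\theta b/4$ high elements.} The
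expected number of high elements is at most $(2\xi)^\theta bf$. So the expected
number of these slots is at most $4(2\xi)^\theta f/\theta\le\eta f$.

\item \emph{The slot is not of kinds 1--3, and is not late.} The first three kinds
depend only on $\ell'$, on which we now condition. If $j$ is of none of them, then
$B_{\ell'}(j)$ has at least $\theta b/4$ wide elements that are not high. For each
such $a$, at most $(1-\xi)|\Lambda_a|$ members of $\Lambda_a$ are at most $j$. If
$j$ is not late, then $\ell(a)\le j$ for all these $a$. By \eqref{eq:box}, this has
probability at most $(1-\xi)^{\theta^2b/4}\le\eta$.
\end{enumerate}
Thus some pair in $\Sigma$ has at most $4\eta f$ open slots that are not late.
Early slots are open and not late. This pair therefore has at most $4\eta f$ early
slots and at least $(1-4\eta)f$ late slots. As $1-4\eta>4\eta\Delta$, this
contradicts the hypothesis on $\Pi$.
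\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $\theta=\varepsilon/20$ and $\Delta=\lceil10w/\varepsilon\rceil$. Fix an
integer $b\ge10(w+2)/\varepsilon$ that is at least the $b_0$ of
Lemma~\ref{lem:time}. Below, $o(1)$ refers to $\delta\to\infty$ with $w$ and
$\varepsilon$ fixed, uniformly over all signatures with
$m\le\delta^{\varepsilon/10}$.

\smallskip
\emph{The family.} Completeness is defined separately for each module, so in
describing $\Gamma$ we tag each atom of $A_i$ with $i$ and treat the sets $A_i$ as
disjoint. Let $L_i=\lfloor|A_i|/(b+1)\rfloor$. Split $A_i$ into a set $V_i$ of
$bL_i$ atoms, a set of $L_i$ \emph{clock} atoms, and at most $b$ \emph{spare}
atoms. Put $V=\bigcup_iV_i$, $L=\sum_iL_i$ and $v=|V|=bL$. Since
$m\le t^{\varepsilon/10}$,
\begin{equation}\label{eq:v}
t\ \ge\ v\ \ge\ t-t/(b+1)-mb\ \ge\ (1-1/b-o(1))\,t .
\end{equation}
Name the clock atoms $c_1,\dots,c_L$, so that the indices of those in $A_i$ form an
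interval $J_i$. For $j\in J_i$, let $C_j=\{c_{j-1}\}$ if $j-1\in J_i$, and
$C_j=\emptyset$ otherwise. The set $\Gamma_i$ consists of a fact for each spare
atom of $A_i$ and the rules
\begin{align*}
\rel(a,j):&\quad a\leftarrow C_j&&(a\in V_i,\ j\in J_i),\\
\adv(j,B):&\quad c_j\leftarrow C_j,\ B&&(j\in J_i,\ B\subseteq V_i,\ |B|=b).
\end{align*}
Take $\bP^n=\bP^n_\Gamma$. Let $h=\lfloor(1-\varepsilon)\delta\rfloor$ and
$K=|A|+h$. By \eqref{eq:t},
\begin{equation}\label{eq:K}
K\le t-\varepsilon\delta\le(1-\varepsilon/2)\,t .
\end{equation}
Suppose that $n$ is large enough for Lemma~\ref{lem:cert}, and that $\bP^n$ has a
nondisjunctive realization with at most $h$ new atoms and at most
$\frac12n^{w+1}$ rules. Take $\tau$ and $T$ from that lemma. The rest of the proof
does not involve $n$, and yields a contradiction once $\delta$ is large.

\smallskip
\emph{Complete sets from timetables.} A timetable $\ell$ on $V$ is
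\emph{admissible} if it maps each $V_i$ into $J_i$. For admissible $\ell$, let
$G_\ell$ consist of
\begin{itemize}
\item the facts for spare atoms, and the rules $\rel(a,\ell(a))$ for $a\in V$;
\item the \emph{critical} rules $\crit_\ell(j)=\adv(j,B_\ell(j))$ for
$1\le j\le L$;
\item the \emph{decoys} of $\ell$, which are all rules $\adv(j,B)\in\Gamma$ such
that $\ell(a)>j$ for some $a\in B$.
\end{itemize}
The set $G_\ell$ is complete: going through $j\in J_i$ in increasing order, we
derive $B_\ell(j)$ and then $c_j$. On the other hand, $G_\ell-\crit_\ell(j)$ is not
complete. Indeed, let $j\in J_i$, and take the spare atoms of $A_i$, the atoms
$c_{j'}$ with $j'\in J_i$ and $j'<j$, and the atoms $a\in V_i$ with $\ell(a)\le j$.
This set omits $c_j$ and satisfies all rules of $G_\ell\cap\Gamma_i$ other than
$\crit_\ell(j)$.

Let $g_j(\ell)$ be an atom provided by $(*)$ for $G_\ell$ and $\crit_\ell(j)$, and
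put $T_j(\ell)=T(G_\ell,g_j(\ell))$.

\smallskip
\emph{Records.} Call slot $j'$ \emph{heavy} for $\ell$ if
$\crit_\ell(j')\in T_j(\ell)$ for more than $\Delta$ slots $j$. There are at most
$wL/\Delta$ heavy slots. Form a set $Y(\ell)\subseteq V$ by taking
\begin{itemize}
\item the atom $a$, for each rule $\rel(a,j')$ in $\bigcup_jT_j(\ell)$;
\item one atom $a\in B$ with $\ell(a)>j'$, for each decoy $\adv(j',B)$ in
$\bigcup_jT_j(\ell)$;
\item all of $B_\ell(j')$, for each heavy slot $j'$.
\end{itemize}
Then $|Y(\ell)|\le wL+bwL/\Delta=(w/b+w/\Delta)v$. The \emph{record} of $\ell$
consists of the list $\tau(G_\ell)$, the sequence $g_1(\ell),\dots,g_L(\ell)$, the
set $Y(\ell)$, and the restriction of $\ell$ to $Y(\ell)$. The number of records is
at most
\begin{equation}\label{eq:records}
(K+1)^K\cdot K^{v/b}\cdot2^v\cdot v^{(w/b+w/\Delta)v}.
\end{equation}

\smallskip
\emph{Few timetables share a record.} Let $\ell$ and $\ell'$ have the same record,
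and let $j$ be late for $(\ell,\ell')$. We have $\tau(G_{\ell'})=\tau(G_\ell)$ and
$g_j(\ell')=g_j(\ell)$. Hence $(*)$ gives a rule $r\in T_j(\ell')$ that is not in
$G_\ell-\crit_\ell(j)$.

The rule $r$ is not the fact for a spare atom. Since $\ell$ and $\ell'$ agree on
$Y(\ell')$, every release rule in $T_j(\ell')$ belongs to $G_\ell$, and every decoy
of $\ell'$ in $T_j(\ell')$ is a decoy of $\ell$. None of these rules equals
$\crit_\ell(j)$. So $r=\crit_{\ell'}(j')$ for some slot $j'$.

If $j'$ were late, then $r$ would be a decoy of $\ell$. If
$B_{\ell'}(j')=B_\ell(j')$, then $r=\crit_\ell(j')$, with $j'\ne j$ because $j$ is
late. In either case $r$ would lie in $G_\ell-\crit_\ell(j)$. Therefore $j'$ is
early. Moreover, $j'$ is not heavy for $\ell'$, since otherwise
$B_{\ell'}(j')\subseteq Y(\ell')$ and hence $B_{\ell'}(j')=B_\ell(j')$.

We have associated with every late slot $j$ an early slot $j'$ that is not heavy
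for $\ell'$ and satisfies $\crit_{\ell'}(j')\in T_j(\ell')$. Each such $j'$ is
associated with at most $\Delta$ slots $j$. So $(\ell,\ell')$ has at most $\Delta$
times as many late slots as early slots. For large $\delta$, the number $v$ is
large by \eqref{eq:v}, and Lemma~\ref{lem:time} shows that at most $v^{2\theta v}$
admissible timetables have any given record.

\smallskip
\emph{Counting.} Let $W$ be the number of admissible timetables. From
\eqref{eq:records}, using $K+1\le t$ and $v\le t$, we obtain
\[
\frac{\log W}{t\log t}\ \le\ \frac Kt+\frac{w+1}b+\frac w\Delta+2\theta+o(1).
\]
On the other hand, the multinomial coefficient $v!/\prod_i|V_i|!$ is at most $m^v$,
so
\[
W=\frac{\prod_i|V_i|!}{(b!)^L}\ \ge\ \frac{v!}{m^v\,b^v}\ \ge\
\Big(\frac v{e\,m\,b}\Big)^v .
\]
Together with \eqref{eq:v} and $m\le t^{\varepsilon/10}$, this gives
\[
\frac{\log W}{t\log t}\ \ge\ 1-\frac1b-\frac\varepsilon{10}-o(1).
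\]
Combining the two estimates,
\[
1-\frac Kt\ \le\ \frac{w+2}b+\frac w\Delta+2\theta+\frac\varepsilon{10}+o(1)
\ \le\ \frac{2\varepsilon}5+o(1).
\]
This contradicts \eqref{eq:K} for all $\delta\ge\delta_0$, where $\delta_0$ depends
only on $w$ and $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $\delta=(m-1)k$. If $h(k)<\delta$, then on the family of
Theorem~\ref{thm:exact} the operator produces more than $\frac12n^2$ rules from
systems of size $O(n)$, so its size is not $o(s^2)$.

Suppose next that its size is $O(s^w)$, and let $\varepsilon\in(0,1)$. For all
large $k$ we have $\delta\ge\delta_0$ and $m\le\delta^{\varepsilon/10}$. On the
family of Theorem~\ref{thm:threshold} for such a $k$, the operator produces
$O(n^w)$ rules, which is fewer than $\frac12n^{w+1}$ for large $n$. Hence
$h(k)>(1-\varepsilon)\delta$. The claim about $\Cop$ is part~1 of
Theorem~\ref{thm:upper}.
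\end{proof}

\end{document}
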